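\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\eps}{\varepsilon}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\GB}{G_{\rm BEN}}
\newcommand{\GD}{G_{\rm DG}}

\begin{document}

\title[Penalization of controlled gradient flows]{Penalization of
controlled gradient flows:\\ a short proof via Fatou's lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Portinale and Stefanelli approximate the optimal control of a gradient
flow by adding to the cost a large multiple of either the
Brezis-Ekeland-Nayroles or the De Giorgi functional. We prove both of
their convergence theorems by one argument. The state-dependent terms
are treated at each fixed time and integrated by Fatou's lemma. This
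removes the uniform energy estimate, the strong compactness of
trajectories, and the identification of nonlinear limits in Bochner
spaces.
\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

This note deals with the optimal control problem
\begin{equation}\label{eq:ocp}
\min\{F(u,y)\ :\ y'+\partial\phi(y)\ni u \ \text{a.e. in}\ (0,T),
\ \ y(0)=y_0\}.
\end{equation}
The control $u$ and the state $y$ take values in a Hilbert space $H$,
the cost $F$ is nonnegative, and $\phi:H\to(-\infty,\infty]$ is an
energy with $\phi(y_0)<\infty$.

The state equation can be written as $G(u,y)=0$, where $G\geq0$ is the
{\it Brezis-Ekeland-Nayroles} functional
\begin{equation}\label{eq:BEN}
\GB(u,y)=\int_0^T\big(\phi(y)+\phi^*(u-y')-(u,y)\big)\dt
+\frac12\|y(T)\|^2-\frac12\|y_0\|^2
\end{equation}
or the {\it De Giorgi} functional
\begin{equation}\label{eq:DG}
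\GD(u,y)=\int_0^T\Big(\frac12\|y'\|^2+\frac12\|\partial\phi(y)-u\|^2
-(u,y')\Big)\dt+\phi(y(T))-\phi(y_0).
\end{equation}
Both are set to $\infty$ unless $y(0)=y_0$, and $\GD$ also unless
$\partial\phi(y)\neq\emptyset$ a.e. Define
\begin{equation}\label{eq:E}
E_\eps:=F+\frac1\eps G\quad\text{for}\ \eps>0,\qquad
E_0:=\begin{cases}F&\text{on}\ \{G=0\},\\
\infty&\text{elsewhere},\end{cases}
\end{equation}
so that \eqref{eq:ocp} is the problem $\min E_0$.

Penalizing a state equation is an idea of {\sc Lions} \cite{Lions}.
The choices \eqref{eq:BEN} and \eqref{eq:DG} were analyzed by
{\sc Portinale \& Stefanelli} \cite{PS}; see \cite{ScS} for a
stochastic counterpart. The two theorems of \cite{PS}, numbered 3.1
and 4.1 both there and here, say that $E_\eps$ has minimizers, that it
$\Gamma$-converges to $E_0$, and that its quasiminimizers approach
solutions of \eqref{eq:ocp}.

The substance of these results is the lower semicontinuity of $G$,
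which \cite{PS} establishes separately for the two functionals. For
$\GD$, the proof there bounds $y'$ and $\partial\phi(y)$ in $L^2$,
derives a uniform energy estimate from the chain rule, obtains uniform
convergence of the states from the Ascoli-Arzel\`a theorem, and
identifies the limit of $\partial\phi(y)$ by the closedness of
$\partial\phi$ as an operator in $L^2(0,T;H)$. It also relies on a
measurability lemma from \cite{RS}.

Our purpose is to do without these steps. After completing a square in
\eqref{eq:DG}, both functionals read
\begin{equation}\label{eq:form}
G(u,y)=\int_0^Ta(u,y)\dt+\int_0^Tb(u-y')\dt+e(y(T))-e(y_0),
\end{equation}
with the following ingredients:
\begin{equation}\label{eq:table}
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|ccc}
 & a(v,z) & b(w) & e(z)\\ \hline
\GB & \phi(z)-(v,z) & \phi^*(w) & \frac12\|z\|^2\\
\GD & \ \frac12\|\partial\phi(z)-v\|^2-\frac12\|v\|^2\
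    & \ \frac12\|w\|^2\ & \phi(z)
\end{array}
\end{equation}
The derivative $y'$ occurs only in a convex term. Moreover, a weakly
convergent sequence in $H^1(0,T;H)$ converges weakly in $H$ at {\it
every} time. By Fatou's lemma it is therefore enough that $a$ and $e$
be weakly lower semicontinuous with respect to $z$, a question about
points of $H$ rather than about curves. For $\GB$ this is clear. For
$\GD$ it follows from the compactness of the sublevels of $\phi$ and
the inequality that defines a subgradient.

The individual tools are classical. Applying Fatou's lemma to a lower
semicontinuous slope is standard for curves of maximal slope
\cite{DMT,AGS} and in the approach of {\sc Sandier \& Serfaty}
\cite{SaS}, and it is well known that slopes control energies under
convexity \cite[Sec.~2.4]{AGS}. The common origin of the two
principles in Fenchel's inequality is discussed in \cite{Mielke,Ste}.
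What we add is the remark that, through \eqref{eq:form}, these tools
give both theorems of \cite{PS} directly in the weak topology. The
saving is in the De Giorgi case. The original argument for $\GB$ was
already brief, and here it becomes a special case. We do not discuss
the variants for other classes of flows outlined in \cite{PS}.

Section \ref{sec:setup} contains the common argument. It is applied to
$\GB$ in Section \ref{sec:BEN} and to $\GD$ in Section \ref{sec:DG}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Abstract setting}\label{sec:setup}

Throughout, $T>0$ and $H$ is a real separable Hilbert space, whose
scalar product and norm are $(\cdot,\cdot)$ and $\|\cdot\|$. We write
$\wto$ for weak convergence and $c$ for positive constants whose value
may vary. We abbreviate $L^2=L^2(0,T;H)$ and $H^1=H^1(0,T;H)$, and
equip $X=L^2\times H^1$ with the strong $\times$ weak topology $\tau$.

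Lower semicontinuity is meant along sequences. A functional on $X$ is
{\it coercive} if every sequence on which it is bounded has a
$\tau$-convergent subsequence. Both properties are implied by their
topological versions. As in \cite{PS}, $\Gamma$-convergence is
sequential: for all $0<\eps_n\to0$ and $x\in X$ one requires
$E_0(x)\leq\liminf_nE_{\eps_n}(x_n)$ whenever $x_n\to x$, and
$E_{\eps_n}(x_n)\to E_0(x)$ for at least one such sequence.

Given $\eps_n>0$, we call $x_n\in X$ {\it quasiminimizers} if
$E_{\eps_n}(x_n)-\inf E_{\eps_n}\to0$. In \cite{PS} this is written
with a lower limit. That makes no difference for assertions on
subsequences. For convergence of the whole sequence the limit must be
meant, since otherwise every second $x_n$ could be arbitrary.

The first lemma is the classical convergence of penalty methods,
compare \cite[Lemma~2.1]{PS}. We prove it by monotonicity, as in
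{\sc Dal Maso} \cite[Prop.~5.4]{DM}.

\begin{lemma}[Penalization]\label{lem:pen}
Let $F,G:X\to[0,\infty]$ be lower semicontinuous and let $F+G$ be
coercive. The functionals \eqref{eq:E} have the following properties.
\begin{itemize}
\item[1.] $E_\eps$ $\Gamma$-converges to $E_0$ as $\eps\to0$.
\item[2.] $E_\eps$ has a minimizer for every $\eps>0$. If
$E_0\not\equiv\infty$, every sequence of quasiminimizers with
$\eps_n\to0$ has a subsequence converging to a minimizer of $E_0$.
\item[3.] If moreover $E_0$ has only one minimizer, the whole sequence
converges to it.
\end{itemize}
\end{lemma}

\begin{proof}
Let $0<\eps_n\to\eps\in[0,\infty)$. For fixed $x$, the map
$\delta\mapsto E_\delta(x)$ is nonincreasing and continuous from
$[0,\infty)$ to $[0,\infty]$. Hence $E_{\eps_n}\to E_\eps$ pointwise,
and $x_n\to x$ implies
\begin{equation}\label{eq:liminf}
E_\eps(x)=\sup_{\delta>\eps}E_\delta(x)
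\leq\sup_{\delta>\eps}\,\liminf_nE_\delta(x_n)
\leq\liminf_nE_{\eps_n}(x_n).
\end{equation}

Ad 1. Take $\eps=0$ and use constant recovery sequences.

Ad 2. Let $E_\eps\not\equiv\infty$ and let $x_n$ be quasiminimizers.
Pointwise convergence gives
$\limsup_nE_{\eps_n}(x_n)\leq\inf E_\eps<\infty$. Since
$F+G\leq(1+\eps_n)E_{\eps_n}$, a subsequence converges, and its limit
minimizes $E_\eps$ by \eqref{eq:liminf}. For $\eps=0$ this is the
second claim. For $\eps_n\equiv\eps>0$ it gives the first, which is
trivial if $E_\eps\equiv\infty$.

Ad 3. Apply item 2 to every subsequence.
\end{proof}

The second lemma reduces the lower semicontinuity of $G$ to properties
of functions on $H$.

\begin{lemma}[Lower semicontinuity]\label{lem:lsc}
Let $a:H\times H\to(-\infty,\infty]$ be strongly $\times$ weakly lower
semicontinuous, with $a(v,z)\geq-c(1+\|v\|^2+\|z\|^2)$. Let
$b:H\to(-\infty,\infty]$ be convex, proper, and lower semicontinuous,
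and let $e:H\to(-\infty,\infty]$ be weakly lower semicontinuous, with
$e(y_0)<\infty$. Then the functional \eqref{eq:form}, set to $\infty$
if $y(0)\neq y_0$, is lower semicontinuous on $X$.
\end{lemma}

\begin{proof}
The integrands are measurable, as $a$ and $b$ are lower semicontinuous
in norm. Let $(u_n,y_n)\to(u,y)$ in $X$. The evaluations
$y\mapsto y(t)$ are uniformly bounded linear maps from $H^1$ to $H$,
so that
$$y_n(t)\wto y(t)\quad\text{and}\quad\|y_n(t)\|\leq c
\qquad\text{for all}\ t\in[0,T].$$
This settles the initial condition and the term $e(y(T))$.

For the first integral, pass to a subsequence which realizes its lower
limit and along which $u_n\to u$ a.e. Then apply Fatou's lemma to
$a(u_n,y_n)+c(1+\|u_n\|^2)\geq0$ and use
$\|u_n\|_{L^2}\to\|u\|_{L^2}$.

Since $b$ has an affine minorant, the same argument with $a(v,z)=b(v)$
shows that $w\mapsto\int_0^Tb(w)\dt$ is strongly lower semicontinuous
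on $L^2$. Being convex, it is weakly lower semicontinuous, and
$u_n-y_n'\wto u-y'$ in $L^2$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Brezis-Ekeland-Nayroles principle}\label{sec:BEN}

Here $\phi$ is convex, $\partial\phi$ is its subdifferential, and
$\phi^*(w)=\sup_z\{(w,z)-\phi(z)\}$. If $y(0)=y_0$, the boundary terms
in \eqref{eq:BEN} add up to $\int_0^T(y',y)\dt$. Fenchel's inequality
then gives
\begin{equation}\label{eq:fenchel}
\GB(u,y)=\int_0^T\big(\phi(y)+\phi^*(u-y')-(u-y',y)\big)\dt\geq0,
\end{equation}
with equality exactly when $u-y'\in\partial\phi(y)$ a.e. This is the
principle of {\sc Brezis \& Ekeland} \cite{BE} and {\sc Nayroles}
\cite{Nay}. It was turned into an existence proof in \cite{GT}, and
extended to doubly nonlinear equations in \cite{Ste} and to metric
spaces in \cite{ASS}.

\begin{theorem}[BEN penalization]\label{thm:BEN}
Suppose that $\phi:H\to(-\infty,\infty]$ is convex and lower
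semicontinuous, that $\phi(y_0)<\infty$, and that $F:X\to[0,\infty]$
is lower semicontinuous and coercive. Take $G=\GB$ in \eqref{eq:E}.

Then $E_\eps$ has a minimizer for every $\eps>0$ and
$\Gamma$-converges to $E_0$ with respect to $\tau$. If
$E_0\not\equiv\infty$, every sequence of quasiminimizers with
$\eps_n\to0$ has a subsequence that $\tau$-converges to a minimizer of
$E_0$, and the whole sequence converges if this minimizer is unique.
\end{theorem}

\begin{proof}
The function $\phi$ is weakly lower semicontinuous and has an affine
minorant, and $\phi^*$ is convex, proper, and lower semicontinuous.
Hence Lemma \ref{lem:lsc} applies to the first row of
\eqref{eq:table}. By \eqref{eq:fenchel}, $\GB$ is nonnegative and
$F+\GB\geq F$ is coercive, so Lemma \ref{lem:pen} applies.
\end{proof}

The compact set $U$ of controls that appears in \cite[Thm.~3.1]{PS} is
not needed. The proviso $E_0\not\equiv\infty$ says that \eqref{eq:ocp}
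has an admissible pair of finite cost. Although it is not displayed in
the two statements in \cite{PS}, it is part of their setting: both
proofs there use that $F$ is finite at a control $u\in U$ and its
state.

\subsection{An example}
The proviso cannot be omitted from Theorem \ref{thm:BEN}. Let
$H=\mathbb R$, $T=1$, $y_0=0$, and let $\phi$ be $0$ on $[-1,1]$ and
$\infty$ elsewhere, so that $\phi^*=|\cdot|$. For integers $k\geq1$,
the curves $z_k(t)=\min\{k^2t,1/k\}$ satisfy
$$\|z_k'\|_{L^2}^2=k,\qquad\GB(0,z_k)=\frac1k+\frac1{2k^2}.$$
Put $F(0,z_k)=k$ and $F=\infty$ at all other points. The sublevels of
$F$ are finite sets, so $F$ is lower semicontinuous and coercive. For
each $k$ we have $E_\eps(0,z_{k+1})<E_\eps(0,z_k)$ once $\eps$ is
small. Thus the minimizers of $E_\eps$ leave every bounded set as
$\eps\to0$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The De Giorgi principle}\label{sec:DG}

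The functional \eqref{eq:DG} originates in \cite{DMT} and does not
require a convex energy; see \cite{PRS} for a recent existence theory
based on minimizing functionals of this type. Following \cite{PS}, we
take $\phi=\phi_1+\phi_2$, where $\phi_1:H\to(-\infty,\infty]$ is
convex, proper, and lower semicontinuous and $\phi_2\in C^{1,1}(H)$.
In particular, $\phi_2$ and $D\phi_2$ are continuous and bounded on
bounded sets. The Fr\'echet subdifferential of $\phi$ is
$\partial\phi=\partial\phi_1+D\phi_2$.

We recall the chain rule: if $y\in H^1$, $\xi\in L^2$, and
$\xi\in\partial\phi(y)$ a.e., then
\begin{equation}\label{eq:chain}
\phi\circ y\ \text{is absolutely continuous on}\ [0,T]
\quad\text{and}\quad(\phi\circ y)'=(\xi,y')\ \ \text{a.e.}
\end{equation}
It is one of the hypotheses of \cite[Thm.~4.1]{PS}, and in fact holds
for all such $\phi$ by \cite[Lemme~3.3]{Brezis}. We use it only to see
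that $\GD$ is nonnegative and vanishes exactly on solutions.

\begin{theorem}[DG penalization]\label{thm:DG}
Suppose that $\phi=\phi_1+\phi_2$ is as above and has compact
sublevels, that $\partial\phi_1$ is single-valued where nonempty, and
that $\phi(y_0)<\infty$. Let $U\subset L^2$ be relatively compact, and
let $F:X\to[0,\infty]$ be lower semicontinuous with $F(u,y)=\infty$
for $u\notin U$. Then all conclusions of Theorem \ref{thm:BEN} hold
for $G=\GD$.
\end{theorem}

\begin{proof}
Set $s(v,z)=\|\partial\phi(z)-v\|$, with $s(v,z)=\infty$ if
$\partial\phi(z)=\emptyset$. We claim that $s$ is strongly $\times$
weakly lower semicontinuous on $H\times H$. Let $v_n\to v$ and
$z_n\wto z$. Passing to subsequences, we may assume that $s(v_n,z_n)$
is finite and tends to some $\ell<\infty$, and that the bounded
sequence $\eta_n=\partial\phi_1(z_n)$ has a weak limit $\eta$. By the
definition of a subgradient,
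\begin{equation}\label{eq:sub}
\phi_1(z_n)\leq\phi_1(w)+(\eta_n,z_n-w)\qquad\text{for all}\ w\in H.
\end{equation}
The choice $w=y_0$ shows that $\phi(z_n)$ is bounded above. Hence the
$z_n$ lie in a compact set, and $z_n\to z$ strongly. We can now take
the lower limit in \eqref{eq:sub} and find $\eta=\partial\phi_1(z)$.
Thus $\partial\phi(z_n)-v_n\wto\partial\phi(z)-v$ and
$s(v,z)\leq\ell$, as claimed.

As its sublevels are compact, $\phi$ is weakly lower semicontinuous
and bounded below. Lemma \ref{lem:lsc} therefore applies to the second
row of \eqref{eq:table}, where $a=(s^2-\|v\|^2)/2$, and $\GD$ is lower
semicontinuous. Dropping $s^2$ from \eqref{eq:form} gives
\begin{equation}\label{eq:coercive}
\frac12\|u-y'\|_{L^2}^2\leq\GD(u,y)+\frac12\|u\|_{L^2}^2
+\phi(y_0)-\inf\phi.
\end{equation}
On a sublevel of $F+\GD$ we have $u\in U$ and $y(0)=y_0$, so
\eqref{eq:coercive} bounds $y$ in $H^1$. Hence $F+\GD$ is coercive.

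Finally, let $\GD(u,y)<\infty$ and $\xi=\partial\phi(y)$. Then $\xi$
is measurable, because $H$ is separable and $\|\xi-v\|=s(v,y)$ is
measurable for each $v\in H$. By \eqref{eq:DG} it belongs to $L^2$,
and \eqref{eq:chain} yields
$\GD(u,y)=\frac12\|y'+\xi-u\|_{L^2}^2\geq0$. Lemma \ref{lem:pen} now
gives the result.
\end{proof}

We close with two by-products of the proof. First, the proviso
$E_0\not\equiv\infty$ can be dropped in Theorem \ref{thm:DG}.
Quasiminimizers $x_n$ are defined only if $F(\bar x)+\GD(\bar x)$ is
finite for some $\bar x$. In that case their controls eventually lie
in $U$, and $\GD(x_n)\leq\eps_nF(\bar x)+\GD(\bar x)+o(1)$. By
\eqref{eq:coercive} a subsequence converges, and if $E_0\equiv\infty$
its limit is trivially a minimizer.

Second, if $E_0\not\equiv\infty$, the states in Theorem \ref{thm:DG}
even converge {\it strongly} in $H^1$. Indeed, for quasiminimizers
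$(u_n,y_n)\to(u,y)$ with $\eps_n\to0$ we have
$$0\leq\GD(u_n,y_n)\leq\eps_nE_{\eps_n}(u_n,y_n)\to0=\GD(u,y).$$
The proof of Lemma \ref{lem:lsc} shows that each term of
\eqref{eq:form} is lower semicontinuous. As their sum converges, so
does each term, by the usual argument of \cite{SaS}. In particular
$\|u_n-y_n'\|_{L^2}\to\|u-y'\|_{L^2}$, which together with weak
convergence gives $y_n'\to y'$ in $L^2$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\begin{thebibliography}{99}

\bibitem{AGS}
L.~Ambrosio, N.~Gigli, and G.~Savar\'e. {\it Gradient flows in metric
spaces and in the space of probability measures}. Second edition,
Birkh\"auser, Basel, 2008.

\bibitem{ASS}
P.-C.~Aubin-Frankowski, G.~E.~Sodini, and U.~Stefanelli. The
Brezis-Ekeland-Nayroles principle in metric spaces: time-continuous
setting. Preprint arXiv:2606.14432, 2026.

\bibitem{Brezis}
H.~Brezis. {\it Op\'erateurs maximaux monotones et semi-groupes de
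contractions dans les espaces de Hilbert}. North-Holland, Amsterdam,
1973.

\bibitem{BE}
H.~Brezis and I.~Ekeland. Un principe variationnel associ\'e \`a
certaines \'equations paraboliques. Le cas ind\'ependant du temps.
{\it C. R. Acad. Sci. Paris S\'er. A-B}, 282 (1976), A971--A974.

\bibitem{DM}
G.~Dal Maso. {\it An introduction to $\Gamma$-convergence}.
Birkh\"auser, Boston, 1993.

\bibitem{DMT}
E.~De Giorgi, A.~Marino, and M.~Tosques. Problems of evolution in
metric spaces and maximal decreasing curve. {\it Atti Accad. Naz.
Lincei Rend. Cl. Sci. Fis. Mat. Natur. (8)}, 68 (1980), 180--187.

\bibitem{GT}
N.~Ghoussoub and L.~Tzou. A variational principle for gradient flows.
{\it Math. Ann.} 330 (2004), 519--549.

\bibitem{Lions}
J.-L.~Lions. {\it Contr\^ole optimal de syst\`emes gouvern\'es par des
\'equations aux d\'eriv\'ees partielles}. Gauthier-Villars, Paris,
1968.

\bibitem{Mielke}
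A.~Mielke. On evolutionary $\Gamma$-convergence for gradient systems.
In {\it Macroscopic and large scale phenomena: coarse graining, mean
field limits and ergodicity}, Lect. Notes Appl. Math. Mech. 3,
Springer, 2016, pp.~187--249.

\bibitem{Nay}
B.~Nayroles. Deux th\'eor\`emes de minimum pour certains syst\`emes
dissipatifs. {\it C. R. Acad. Sci. Paris S\'er. A-B}, 282 (1976),
A1035--A1038.

\bibitem{PRS}
A.~Pinzi, F.~Riva, and G.~Savar\'e. A direct method for doubly
nonlinear equations via convexification in spaces of measures and
duality. Preprint arXiv:2602.09808, 2026.

\bibitem{PS}
L.~Portinale and U.~Stefanelli. Penalization via global functionals of
optimal-control problems for dissipative evolution. {\it Adv. Math.
Sci. Appl.} 28 (2019), 425--447. arXiv:1910.10050.

\bibitem{RS}
R.~Rossi and G.~Savar\'e. Gradient flows of non convex functionals in
Hilbert spaces and applications. {\it ESAIM Control Optim. Calc. Var.}
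12 (2006), 564--614.

\bibitem{SaS}
E.~Sandier and S.~Serfaty. Gamma-convergence of gradient flows with
applications to Ginzburg-Landau. {\it Comm. Pure Appl. Math.} 57
(2004), 1627--1672.

\bibitem{ScS}
L.~Scarpa and U.~Stefanelli. The Energy-Dissipation Principle for
stochastic parabolic equations. arXiv:2109.05882, 2021.

\bibitem{Ste}
U.~Stefanelli. The Brezis-Ekeland principle for doubly nonlinear
equations. {\it SIAM J. Control Optim.} 47 (2008), 1615--1642.

\end{thebibliography}

\end{document}
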